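# Any geometry can be observed: a dual Nash theorem for the pushforward carré du champ

Claude

*Autonomous unpublished manuscript*

## Abstract

A measurement often gives the same reading for several states of a system. The geometry learned from such data is the *pushforward carré du champ*, an average of the latent geometry over the states that share a reading. We ask which geometries this average can produce, and find that it can produce all of them. Every closed connected weighted Riemannian manifold of dimension $d\ge2$ is exactly the pushforward of a flat Gaussian space $\mathbb R^d$ under a smooth finite-to-one map. This is a **dual of Nash's embedding theorem**, and it needs no extra dimensions. Ambiguity between just two states already gives full flexibility: every cometric strictly larger than that of a two-sheeted observation comes from a uniformly small bi-Lipschitz perturbation with the same data distribution. For smooth perturbations, $7d+3$ sheets suffice and more than $(d+1)/2$ are necessary. Finally, we show that the LogDet divergence sharply bounds the geometry created by finite ambiguity, and that no such bound holds when a dimension is hidden.

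## 1 Introduction

Measurements rarely determine the state that they measure. A phase is read modulo its period, an image can confuse a molecule with its mirror image, and an encoder discards coordinates by design. When such data are used to study the geometry of a process, we need to know how much of that geometry was supplied by the measurement.

Lecha, Bronstein and Jones (2026) introduce Intrinsic Geometry Matching (IGM), which learns the carré du champ (CDC) of a latent diffusion from observed transitions. If a state $\alpha\sim\mu$ on a manifold $(\mathcal M,g)$ is observed through a map $\Phi$, the small-lag target of IGM is the cometric

$$
G_\Phi(y)=\mathbb E\big[\,C_\Phi(\alpha)\mid \Phi(\alpha)=y\,\big],\qquad C_\Phi:=D\Phi\,g^{-1}D\Phi^\top. \tag{1}
$$

When $\Phi$ is an embedding, $G_\Phi$ is an isometric copy of the latent geometry, however much $\Phi$ distorts the data. They also use (1) for non-injective maps, where it averages over a fibre. This raises an inverse question: **which geometries can one fixed process appear to have?**

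There are reasons to expect a short list. If $\Phi$ is smooth and $C_\Phi$ is constant on fibres, then $\Phi$ is a Riemannian submersion, and a flat process can only display non-negative curvature (O'Neill, 1966). If $\Phi$ is two-to-one, its inverse branches supply only $2d$ functions, while a cometric has $d(d+1)/2$ entries. We show that the pushforward is nevertheless completely flexible, subject to one inequality.

**Main contributions:**

- **C1.** Every closed weighted Riemannian manifold is exactly the observed geometry of flat Gaussian space of the same dimension, under a smooth map (Theorem 3.1).
- **C2.** We determine, up to closure, all the geometries that occur arbitrarily near a non-injective observation. Two sheets give full flexibility in every dimension $d\ge2$ (Theorem 3.3).
- **C3.** The number of sheets needed for smooth flexibility has order exactly $d$ (Theorem 3.4).
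- **C4.** Finite ambiguity leaves a trace in the LogDet loss, with a sharp bound, while a hidden dimension need leave none (Theorems 4.1 and 4.2).

## 2 Background

### 2.1 Observed geometry

The latent space is a connected Riemannian manifold $(\mathcal M,g)$ with a probability measure $\mu$ of smooth positive density. It will be either closed or a Gaussian space. The latent process $\alpha_\tau$ has generator $\mathcal L=\operatorname{div}_\mu\nabla$ and CDC $\Gamma(f,h)=g(\nabla f,\nabla h)$.

The data lie on a closed connected manifold $\mathcal N\subset\mathbb R^D$ of dimension $d\ge2$. A **geometry** on $\mathcal N$ is a pair $(\nu,G)$, where $\nu$ is a probability measure of smooth positive density and $G$ is a smooth positive-definite cometric. Determinants and the order $\succ$ are taken on tangent spaces, and traces use the ambient inner product.

The **observed geometry** of a Lipschitz map $\Phi:\mathcal M\to\mathcal N$ is $(\Phi_\sharp\mu,G_\Phi)$, where $G_\Phi$ is defined almost everywhere. We call $\Phi_\sharp\mu$ the *law* of $\Phi$. If $\Phi$ is differentiable at $\alpha_0$, the rescaled increment $(\Phi(\alpha_\tau)-\Phi(\alpha_0))/\sqrt{2\tau}$ converges in distribution, as $\tau\to0$, to a centred Gaussian with covariance $C_\Phi(\alpha_0)$.

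### 2.2 Pushforwards in coarse-graining and transport

Singer and Coifman (2008) use local covariances to undo an injective observation. The average (1) is the image Dirichlet structure of Bouleau and Hirsch (1991). It is also the diffusion tensor of the Markovian projection of Gyöngy (1986), and of the *effective dynamics* along a reaction coordinate (Legoll and Lelièvre, 2010; Zhang et al., 2016). Coatanhay and Drémeau (2026) study the variation of $C_\Phi$ along fibres in a radar model. These works start from a map and analyse its pushforward.

In the opposite direction, Moser (1965) prescribes the law of a map, and Lipschitz transport (Caffarelli, 2000) prescribes the law together with an upper bound on $C_\Phi$. To our knowledge, prescribing both the law and $G_\Phi$ exactly has not been studied.

### 2.3 Isometric embeddings and convex integration

Nash (1954, 1956) prescribes the *pullback metric* $D\Phi^\top D\Phi$, whereas we prescribe the *pushforward cometric*. We borrow his decomposition into rank-one tensors, his spirals, and his division of the problem into a large approximate step and a small exact correction.

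Our Lipschitz results use the Baire category form of convex integration (Gromov, 1986; Dacorogna and Marcellini, 1999), with volume constraints in the manner of Müller and Šverák (1999). The closest construction is that of Kirchheim et al. (2015) for equidimensional isometries, whose choice of lamination slopes we follow. Their maps fold and satisfy a pointwise equation. Our two-sheeted maps do not fold, and their equation couples distant points of $\mathcal M$.

Our exact correction composes a linearisation with its adjoint, as Fischer and Marsden (1975) and Corvino (2000) do for scalar curvature.

## 3 The geometry of ambiguous observations

### 3.1 Every geometry is an observation of flat space

Nash showed that every Riemannian manifold is a subspace of flat space. We show that every closed one is also a quotient. Let $\gamma_s$ be the centred Gaussian measure on $\mathbb R^d$ with covariance $s^2I_d$, so the latent process is Ornstein–Uhlenbeck.

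**Theorem 3.1 (Dual Nash theorem).** *Let $(\nu,G)$ be any geometry on $\mathcal N$. For every sufficiently large $s$, there is a smooth, Lipschitz, finite-to-one local diffeomorphism $\Phi:\mathbb R^d\to\mathcal N$ such that, for $\alpha\sim\gamma_s$,*

$$
\Phi(\alpha)\sim\nu,\qquad \mathbb E\big[D_\alpha\Phi\,(D_\alpha\Phi)^\top\mid\Phi(\alpha)=y\big]=G(y)\quad\text{for all }y\in\mathcal N .
$$

The latent dimension is optimal, since a Lipschitz image of $\mathbb R^{d-1}$ is $\nu$-null. A lower bound on $s$ is also necessary. The Gaussian Poincaré inequality passes to the quotient and gives $s^2\ge1/\lambda_1$, where $\lambda_1$ is the spectral gap of $(\nu,G)$.

### 3.2 Two sheets are enough

The map in Theorem 3.1 may have many sheets. We now fix the amount of ambiguity, and also require the observation to stay close to a given one.

Let $\mathcal M$ be closed and let $\pi:\mathcal M\to\mathcal N$ be a smooth submersion with law $\nu$. Its fibres all have the same number $k\in\{1,2,\dots,\infty\}$ of points. If $k<\infty$ then $\pi$ is a covering with $k$ sheets, and $k=\infty$ means that $\dim\mathcal M>d$.

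**Definition 3.2.** A smooth cometric $G$ is **attainable** if there are bi-Lipschitz homeomorphisms $F_j$ of $\mathcal M$, converging uniformly to the identity, such that every $\pi\circ F_j$ has observed geometry exactly $(\nu,G)$. It is **smoothly attainable** if the $F_j$ can be chosen to be smooth diffeomorphisms.

The observations $\pi$ and $\pi\circ F_j$ have identical data distributions, and their trajectories are uniformly close for all time.

**Theorem 3.3 (Two-sheet flexibility).**

1. *Every attainable cometric satisfies $G\succeq G_\pi$.*
2. *If $2\le k<\infty$, every smooth $G\succ G_\pi$ is attainable, and the $F_j$ can be chosen to preserve $\mu$.*

When $k=1$, only $G_\pi$ is attainable (Section 4). The passage from rigidity to full flexibility therefore takes place between one sheet and two.

**Opposite shears.** A fast shear of one sheet changes $G_\Phi$ by a term linear in the shear and a positive quadratic term. For any vector $v$, a generalised eigenvector of two sheets gives opposite shears whose total effect is a multiple of $vv^\top$. These rank-one increments can fill any positive-definite gap. The proof is in App. A.

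### 3.3 Smooth observations need order $d$ sheets

**Theorem 3.4 (Smooth threshold).**

1. *If $7d+3\le k\le\infty$, every smooth $G\succ G_\pi$ is smoothly attainable.*
2. *If $k\le(d+1)/2$, then, for all $G$ outside a meagre set in the $C^\infty$ topology, no smooth $k$-sheeted covering $\mathcal M\to\mathcal N$ has observed geometry $(\nu,G)$.*

In particular, one hidden dimension gives smooth flexibility. For $k=2$ and $d\ge3$, the maps in Theorem 3.3 cannot in general be smooth.

**The dual problem is elliptic.** The symbol of Nash's equation has rank at most $d$, however many dimensions are added, so it is never surjective for $d\ge2$. Here each sheet contributes a different symbol, and order $d$ generic sheets make the total symbol surjective. The ordinary inverse function theorem then removes any error that is small in $C^{1/2}$, and spirals achieve this accuracy. We prove Theorems 3.1 and 3.4(1) in App. B, and Theorem 3.4(2) in App. C.

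> **Principle A: ambiguity can create any larger cometric.** One hidden bit suffices for a Lipschitz observation. For a smooth observation, the threshold is $\log_2d+O(1)$ hidden bits.

## 4 LogDet measures the created geometry

Lecha et al. (2026) train with the divergence $\mathcal D_{\rm LD}(A,B)=\operatorname{tr}(B^{-1}A)-\log\det(B^{-1}A)-d$. We define the **ambiguity gap**

$$
\mathcal J(\Phi)=\int\mathcal D_{\rm LD}\big(C_\Phi,\;G_\Phi\circ\Phi\big)\,d\mu .
$$

This is the amount by which the optimal small-lag IGM loss exceeds that of a model which sees the latent state. For finite $k$ it is determined by the data: the limiting increment at $y$ is a finite Gaussian mixture, and such mixtures are identifiable (Yakowitz and Spragins, 1968).

**Theorem 4.1 (The LogDet bound).** *Let $k<\infty$, and let $G$ be attained by $F_j$. Then*

$$
\liminf_{j\to\infty}\mathcal J(\pi\circ F_j)\;\ge\;\mathcal J(\pi)+\int\log\det\big(G_\pi^{-1}G\big)\,d\nu .
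$$

*For the maps of Theorem 3.3(2), every $\mathcal J(\pi\circ F_j)$ equals the right-hand side.*

Since $G\succeq G_\pi$, the integrand is non-negative and vanishes only where $G=G_\pi$. When $k=1$ we have $\mathcal J=0$, which gives the rigidity claimed above. The bound fails when the fibres have positive dimension.

**Theorem 4.2 (A hidden dimension can have zero gap).** *Let $\dim\mathcal M>d$, and let $G$ be smooth with $G\circ\pi\succ C_\pi$ everywhere. There are Lipschitz maps $\Phi$ with law $\nu$, arbitrarily uniformly close to $\pi$, such that $C_\Phi=G\circ\Phi$ almost everywhere. In particular, $G_\Phi=G$ and $\mathcal J(\Phi)=0$.*

For these maps, the limiting increments are exactly Gaussian with the prescribed covariance. Both proofs are in App. D.

> **Principle B: LogDet accounts for finite ambiguity.** Geometry created by finitely many sheets shows up in the law of the limiting increments. Geometry created by a hidden dimension need not.

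## 5 Example: the flat torus

Lecha et al. (2026) observe Brownian motion on the flat torus through an embedding onto a torus of revolution $\mathcal N\subset\mathbb R^3$, and show that IGM recovers the flat geometry. Let $\nu$ be normalised area on $\mathcal N$, and let $G_{\rm amb}$ be the curved cometric induced by $\mathbb R^3$.

Compose the double cover $(\alpha_1,\alpha_2)\mapsto(2\alpha_1,\alpha_2)$ with a diffeomorphism onto $\mathcal N$ that carries the uniform measure to $\nu$ (Moser, 1965). By Theorem 3.3, for every large $c$, there is an exactly two-to-one Lipschitz observation of the same flat process whose observed geometry is $(\nu,c\,G_{\rm amb})$. Up to the unit of time, the target of IGM is now the ambient geometry that it is designed to remove.

By Theorem 3.4, the same geometry comes from a smooth 17-sheeted covering, and from a smooth submersion of the flat 3-torus. By Theorem 4.2, it also comes from a Lipschitz observation of the flat 3-torus with zero ambiguity gap. This last map cannot be smooth, because $\mathcal N$ has regions of negative curvature.

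## 6 Conclusion

The pushforward CDC is a faithful copy of the process geometry under embeddings. We showed that, as soon as two states share each reading, it can be any strictly larger cometric, even when the data distribution is fixed and the observation is known to any uniform accuracy. With more sheets the observation can be smooth, and flat space produces every closed weighted manifold.

These results concern the limit $\tau\to0$. At a fixed lag, uniformly close observations give close transition pairs, so the created geometry emerges only at sufficiently short lags. We have not determined the exact smooth threshold between $(d+1)/2$ and $7d+3$, whether two sheets suffice for $C^1$ observations, or which $G$ are attainable when $G-G_\pi$ is semidefinite but singular.

---

## A Two-sheet flexibility

We first show that upper bounds on the observed cometric survive uniform limits. We then construct shears that remove a fixed fraction of the remaining gap, and conclude by Baire's theorem. We write $h:C=h_{ij}C^{ij}$.

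**Lemma A.1 (Semicontinuity).** *Let $\mathcal M$ be closed, and let Lipschitz maps $\Phi_j$ with law $\nu$ and $G_{\Phi_j}\preceq G$ converge uniformly to a Lipschitz map $\Phi$. Then $\Phi$ has law $\nu$, $G_\Phi\preceq G$, and*

$$
\int\operatorname{tr}G_\Phi\,d\nu\le\liminf_j\int\operatorname{tr}G_{\Phi_j}\,d\nu .
$$

*If also $C_{\Phi_j}\preceq G\circ\Phi_j$, then $C_\Phi\preceq G\circ\Phi$.*

*Proof.* The law passes to uniform limits. The energies $\int|D\Phi_j|^2d\mu=\int\operatorname{tr}G_{\Phi_j}d\nu$ are bounded, so $D\Phi_j\rightharpoonup D\Phi$ in $L^2$. Let $h(x,y)$ be a continuous field of positive-semidefinite $D\times D$ matrices on $\mathcal M\times\mathcal N$. Then $h(\cdot,\Phi_j)^{1/2}D\Phi_j\rightharpoonup h(\cdot,\Phi)^{1/2}D\Phi$, and hence

$$
\int h(\cdot,\Phi):C_\Phi\,d\mu\le\liminf_j\int h(\cdot,\Phi_j):C_{\Phi_j}\,d\mu .
$$

The three inequalities follow by taking $h=h(y)$, $h=I$ and $h=h(x)$, respectively. ∎

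This proves Theorem 3.3(1). In any chart, we write $E=\partial_2\otimes dy^1$, so $E^2=0$.

**Lemma A.2 (Measure-preserving shears).** *Let $U\subset\mathbb R^n$ be open, with $n\ge2$. Let $\rho>0$ be smooth, $\chi\in C_c^\infty(U)$, and $\theta$ smooth and periodic with mean zero. There are smooth diffeomorphisms $\psi_\lambda$, supported in $\operatorname{supp}\chi$ and preserving $\rho\,dy$, such that, uniformly as $\lambda\to\infty$,*

$$
\psi_\lambda=\mathrm{id}+O(\lambda^{-1}),\qquad y^1\circ\psi_\lambda=y^1+O(\lambda^{-2}),\qquad D\psi_\lambda=I+\chi\,\theta(\lambda y^1)E+O(\lambda^{-1}).
$$

*Proof.* Choose a periodic $\Theta$ with $\Theta''=\theta$, and set

$$
H=\lambda^{-2}\rho\chi\,\Theta(\lambda y^1),\qquad X=\rho^{-1}(\partial_1H\,\partial_2-\partial_2H\,\partial_1).
$$

Since $\rho X$ is divergence-free, the time-one flow $\psi_\lambda$ of $X$ preserves $\rho\,dy$. We have $X=O(\lambda^{-1})$, $X^1=O(\lambda^{-2})$, and $DX=\chi\theta(\lambda y^1)E+O(\lambda^{-1})$. So $\chi\theta(\lambda y^1)$ varies by $O(\lambda^{-1})$ along a trajectory. The variational equation then gives $D\psi_\lambda=\exp(\chi\theta E)+O(\lambda^{-1})$, and $\exp(\chi\theta E)=I+\chi\theta E$. ∎

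**Lemma A.3 (Opposite shears).** *Let $S_1,S_2\succ0$ be $d\times d$ matrices and let $v\ne0$. There are a covector $\xi\neq0$ with $\xi(v)=0$, and numbers $c_1,c_2,\beta$, such that for all $t$,*

$$
\sum_{a=1}^2(I+tc_a\,v\otimes\xi)\,S_a\,(I+tc_a\,v\otimes\xi)^\top=S_1+S_2+(2\beta t+t^2)\,vv^\top .
$$

*Proof.* The annihilator of $v$ is non-zero because $d\ge2$. Let $\xi$ maximise $S_1(\xi,\xi)/S_2(\xi,\xi)$ on it, with maximum $\kappa$. The first-order condition says that every covector annihilating $v$ also annihilates $(S_1-\kappa S_2)\xi$, so this vector is a multiple of $v$. Choose $(c_1,c_2)$ proportional to $(1,-\kappa)$ with $\sum_ac_a^2S_a(\xi,\xi)=1$. Then $\sum_ac_aS_a\xi=\beta v$ for some $\beta$, and expanding gives the identity. ∎

**Proof of Theorem 3.3(2).**

*Subsolutions.* Let $w(z)$ be the conditional probability of $z\in\mathcal M$ within its $\pi$-fibre. This is a smooth positive function. If $F$ preserves $\mu$ and $\Phi=\pi\circ F$, then $\Phi$ has law $\nu$ and

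$$
G_\Phi(y)=\sum_{z\in\pi^{-1}(y)}w(z)\,C_\Phi(F^{-1}z). \tag{2}
$$

Let $\mathcal S$ be the set of smooth $\mu$-preserving diffeomorphisms $F$ with $G_{\pi\circ F}\prec G$. It contains the identity. Each term of (2) is bounded by $G$, and $\pi$ is a local diffeomorphism, so $|DF|$ is bounded uniformly over $\mathcal S$. Preserving $\mu$ bounds the Jacobian below, so $|DF^{-1}|$ is also uniformly bounded.

The uniform closure $\overline{\mathcal S}$ is therefore a compact metric space of $\mu$-preserving bi-Lipschitz homeomorphisms. By Lemma A.1, $G_{\pi\circ F}\preceq G$ on $\overline{\mathcal S}$, and

$$
\delta(F)=\int\operatorname{tr}(G-G_{\pi\circ F})\,d\nu
$$

is upper semicontinuous there.

*Reducing the gap.* We claim that each $F\in\mathcal S$ is a uniform limit of maps $F'\in\mathcal S$ with $\delta(F')\le(1-\frac1{16d})\,\delta(F)$.

Put $\Phi=\pi\circ F$ and $R=G-G_\Phi\succ0$, and fix $y_0\in\mathcal N$. Let $v$ be a top eigenvector of $R(y_0)$, with $|v|^2$ equal to half its eigenvalue. Then $vv^\top\prec R(y_0)$ and $|v|^2\ge\operatorname{tr}R(y_0)/(2d)$.

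Take two sheets $z_1(y),z_2(y)$ of $\pi$ near $y_0$, and let $S_1(y),S_2(y)$ be their terms in (2). Apply Lemma A.3 at $y_0$, and choose a chart with $dy^1=\xi$ and $\partial_2=v$ at $y_0$. Define

$$
Q(y,t)=\sum_{a=1}^2\Big[(I+tc_aE)S_a(y)(I+tc_aE)^\top-S_a(y)\Big]=tQ_1(y)+t^2Q_2(y).
$$

Let $t_-<0<t_+$ be the roots of $t^2+2\beta t=1$. Since $Q(y_0,t)=(2\beta t+t^2)vv^\top$, there is a neighbourhood $U$ of $y_0$ on which

$$
Q(y,t)\prec R(y)\quad\text{for all }t\in[t_-,t_+],\qquad \operatorname{tr}Q_2(y)\ge\frac{\operatorname{tr}R(y)}{4d}. \tag{3}
$$

A mean-zero periodic step function with values $t_\pm$ has mean square $1$, because $t_\pm^2=1-2\beta t_\pm$. Mollifying it gives a smooth $\theta$ with values in $[t_-,t_+]$, mean zero, and mean square $\overline{\theta^2}\ge\frac12$.

Take $\chi\in C_c^\infty(U;[0,1])$. For $a=1,2$, apply Lemma A.2 with amplitude $c_a\chi$ and measure $(w\circ z_a)\,\nu$ to obtain $\psi_a$. Lift $\psi_a$ to the sheet $z_a(U)$, and extend by the identity. This gives a $\mu$-preserving diffeomorphism $\Psi$ of $\mathcal M$. Put $F'=\Psi\circ F$.

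On the $a$-th sheet, the observation $\Phi$ is replaced by $\psi_a\circ\Phi$. Each $\psi_a$ moves both $y$ and the phase $\lambda y^1$ by $O(\lambda^{-1})$, so (2) gives

$$
G_{\pi\circ F'}(y)=G_\Phi(y)+Q\big(y,\chi(y)\theta(\lambda y^1)\big)+O(\lambda^{-1}),
$$

with no change outside $\operatorname{supp}\chi$. By (3), $F'\in\mathcal S$ for large $\lambda$. The linear term averages to zero, so

$$
\delta(F)-\delta(F')\;\longrightarrow\;\overline{\theta^2}\int\chi^2\operatorname{tr}Q_2\,d\nu\;\ge\;\frac1{8d}\int\chi^2\operatorname{tr}R\,d\nu .
$$

Cover $\mathcal N$ by finitely many such sets $U_i$. Choose cutoffs $\chi_i\in C_c^\infty(U_i;[0,1])$ with disjoint supports and $\sum_i\int\chi_i^2\operatorname{tr}R\,d\nu>\delta(F)/2$. Performing all the shears together proves the claim.

*Baire category.* Iterating the claim shows that each open set $\{\delta<1/n\}$ is dense in $\overline{\mathcal S}$. Hence $\{\delta=0\}$ is dense, and in particular contains maps arbitrarily close to the identity. For these maps, $G-G_{\pi\circ F}$ is positive semidefinite with zero trace, so it vanishes. ∎

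## B Smooth observations

We prove one statement that covers both closed and Gaussian latent spaces. It uses one region of $\mathcal M$ for spirals and another for the elliptic correction.

**Proposition B.1.** *Let $\pi:\mathcal M\to\mathcal N$ be a smooth submersion whose observed geometry $(\nu,G_\pi)$ is smooth and positive. Let $\Omega_1,\Omega_2$ be disjoint, relatively compact open sets that meet every fibre in at least $3d+1$ and $2d+2$ points, respectively. For every smooth $G\succ G_\pi$, there are smooth diffeomorphisms $F$, equal to the identity outside $\Omega_1\cup\Omega_2$ and arbitrarily uniformly close to it, such that $\pi\circ F$ has observed geometry $(\nu,G)$.*

**Notation.** We keep $\nu$ fixed. For a submersion $\Phi$ with law $\rho\nu$, put $\mathcal P(\Phi)=(\rho\,G_\Phi,\rho)$. It pairs with $u=(h,\phi)$, consisting of a symmetric covariant tensor and a function on $\mathcal N$, by

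$$
\int\langle u,\mathcal P(\Phi)\rangle\,d\nu=\mathcal E_u(\Phi):=\int\big(h(\Phi):C_\Phi+\phi(\Phi)\big)\,d\mu. \tag{4}
$$

A *change in $\Omega$* replaces $\Phi$ by $\Phi\circ F^{-1}$, where $F$ is a diffeomorphism equal to the identity outside $\Omega$. Its size refers to the distance from $F$ to the identity. Changes in $\Omega_1$ or $\Omega_2$ preserve the fibre counts in Proposition B.1. By (4), changes in disjoint sets have additive effects on $\mathcal P$.

Disintegrate $\mu=\int\mu_y\,d\nu(y)$, where $\mu_y$ is a smooth positive measure on $\Phi^{-1}(y)$. Changing variables gives

$$
\mathcal P(\Phi\circ F^{-1})(y)-\mathcal P(\Phi)(y)=\int_{\Phi^{-1}(y)}\Big[\frac{dF^*\mu}{d\mu}\Big(D\Phi\,(F^*g)^{-1}D\Phi^\top,\,1\Big)-(C_\Phi,1)\Big]d\mu_y. \tag{5}
$$

The integrand has compact support. The right-hand side depends only on the 1-jet of $F$ along the *original* fibre over $y$.

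### B.1 General position

We use the following form of parametric transversality (Hirsch, 1976, Ch. 3). Suppose that $H(t,y)$ is smooth and is a submersion in $t$, where $y$ ranges over a manifold $Y$. If $Z$ is a finite union of submanifolds of codimension greater than $\dim Y$, then $H(t,Y)\cap Z=\emptyset$ for almost every $t$. For $p\le q$, the $p\times q$ matrices of rank less than $p$ form a finite union of submanifolds of codimension at least $q-p+1$.

If an open set $\Omega$ meets every fibre in at least $m$ points, compactness gives an **$m$-system** in $\Omega$. This is a finite cover of $\mathcal N$ by closed balls, with $m$ smooth sections $z_1,\dots,z_m$ of $\Phi$ near each ball whose images are disjoint and lie in $\Omega$.

We call a subset $A\subset\Phi^{-1}(y)$ **spanning** if, for every covector $\xi\ne0$ at $y$, the vectors $C_\Phi(x)\xi$, for $x\in A$, lie in no affine hyperplane of $T_y\mathcal N$.

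**Lemma B.2 (General position).** *Let $\Omega$ meet every fibre in at least $m$ points. An arbitrarily $C^\infty$-small change in $\Omega$ produces an $m$-system with the following property.*

1. *If $m=3d+1$, then any $3d$ of the points $z_a(y)$ form a spanning set, for every $y$.*
2. *If $m=2d+2$, and $\xi$ is a given nowhere-zero 1-form near a compact set $K\subset\mathcal N$, then there are $f_1,f_2\in C^\infty(\mathcal M)$ such that the values of $(C_\Phi\xi,f_1,f_2)$ at the points $z_a(y)$ span $T_y\mathcal N\oplus\mathbb R^2$, for every $y\in K$.*

*Proof.* Fix an $m$-system. Consider triples $t=(W,f_1,f_2)$, where $W$ is a vector field with compact support in $\Omega$. By compactness, there is a finite-dimensional space of such triples in which, for each ball and each $y$ in it, the 1-jets of $W$ and the values of $f_1,f_2$ at the $m$ points $z_a(y)$ can be prescribed arbitrarily.

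Let $F_W$ be the time-one flow of $W$. The new map $\Phi\circ F_W^{-1}$ has sections $F_W\circ z_a$, and its matrices there are

$$
C_a(t,y)=\big[D\Phi\,(F_W^*g)^{-1}D\Phi^\top\big](z_a(y)).
$$

The derivative at $t=0$ is $D\Phi\,(\operatorname{Lie}_Wg^{-1})\,D\Phi^\top$, which is an arbitrary symmetric tensor at each of the $m$ points. So $t\mapsto\big(C_a,f_1(z_a),f_2(z_a)\big)_a$ is a submersion for small $t$, uniformly in $y$. Also, $C\mapsto C\xi$ is onto whenever $\xi\neq0$.

For (1), a given $3d$-tuple $(C_a\xi)_a$ lies in an affine hyperplane exactly when its $d\times(3d-1)$ matrix of differences has rank less than $d$. This has codimension $2d$, while the pairs $(y,\xi)$ with $|\xi|=1$ have dimension $2d-1$.

For (2), rank deficiency of a $(d+2)\times(2d+2)$ matrix has codimension $d+1>d$.

Almost every small $t$ therefore works. In (2), we use the functions $f_i\circ F_W^{-1}$. ∎

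### B.2 Spirals

**Lemma B.3 (Approximation).** *Let $\Omega$ meet every fibre in at least $2d+2$ points. For every smooth $R\succ0$, there are arbitrarily uniformly small changes in $\Omega$ that alter $\mathcal P(\Phi)$ by $(R,0)$, up to an arbitrarily small error in $C^{1/2}$.*

*Proof.* Near any point, choose constant vectors $e_i$ in a chart whose squares $e_ie_i^\top$ form a basis of the symmetric tensors and sum to $R$ at that point. The coefficients of $R$ in this basis stay positive nearby. A partition of unity by squares then writes $R$ as a finite sum of tensors $b^2\,\partial_2\otimes\partial_2$, each in its own chart $U$, with $b\in C_c^\infty(U)$. We add these tensors one at a time. The errors add, so it suffices to treat one of them.

*Two directions orthogonal to the linear term.* Put $\xi=dy^1$. After a $C^\infty$-small change, whose effect is small by (5), Lemma B.2(2) holds over a neighbourhood of $\operatorname{supp}b$. Choose $0\le\chi\in C_c^\infty(\Omega)$ that is positive on the sections.

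In $L^2(\chi\mu_y)$, the $d$ components of $C_\Phi\xi$ and the functions $f_1,f_2$ are linearly independent. Project $f_1,f_2$ onto the orthogonal complement of those $d$ components, multiply by $\chi$, and apply Gram–Schmidt in $L^2(C_\Phi(\xi,\xi)\mu_y)$. Each operation is smooth in $y$. We obtain smooth functions $n_1,n_2$ over a neighbourhood of $\operatorname{supp}b$, vanishing outside $\operatorname{supp}\chi$, with

$$
\int n_i\,C_\Phi\xi\,d\mu_y=0,\qquad\int n_in_j\,C_\Phi(\xi,\xi)\,d\mu_y=\delta_{ij}. \tag{6}
$$

*The spiral.* Regard $b$ and $y^1$ as functions on $\Phi^{-1}(U)$. Let $V$ be a lift of $\partial_2$, multiplied by a cutoff that has compact support in $\Omega\cap\Phi^{-1}(U)$ and equals $1$ near the supports of $bn_1$ and $bn_2$. Then $Vy^1=0$. Set

$$
\ell_\lambda=\lambda^{-1}b\,(n_1\sin\lambda y^1-n_2\cos\lambda y^1),
$$

and let $F_\lambda(x)$ be obtained by flowing from $x$ along $V$ for time $-\ell_\lambda(x)$. Since $V\ell_\lambda=O(\lambda^{-1})$, for large $\lambda$ this map is a local diffeomorphism and is bijective on each orbit of $V$. It is therefore a diffeomorphism, and it converges uniformly to the identity.

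The 1-jet of $F_\lambda$ at $x$ is a smooth function of $x$, the periodic variable $\vartheta=\lambda y^1$, and $\epsilon=1/\lambda$. At $\epsilon=0$, this jet fixes $x$ and has differential

$$
I-t\,V\otimes dy^1,\qquad t=b\,(n_1\cos\vartheta+n_2\sin\vartheta).
$$

This differential has determinant one, and its inverse satisfies $D\Phi\,(I+tV\otimes dy^1)=(I+tE)\,D\Phi$.

Since $\vartheta$ is constant on fibres, the right-hand side of (5) equals $H(y,\lambda y^1,1/\lambda)$ for a smooth function $H$ that is periodic in its second argument. By (6),

$$
H(y,\vartheta,0)=\Big(\int\big[(I+tE)C_\Phi(I+tE)^\top-C_\Phi\big]d\mu_y,\;0\Big)=(b^2\,\partial_2\otimes\partial_2,\;0).
$$

The error is thus $O(\lambda^{-1})$ in $C^0$ and $O(1)$ in $C^1$. By interpolation, it is $O(\lambda^{-1/2})$ in $C^{1/2}$. ∎

### B.3 The elliptic correction

Let $F_t$ be a family of compactly supported diffeomorphisms with $F_0=\mathrm{id}$ and initial velocity $W$. Differentiating (4) and integrating by parts gives

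$$
\frac d{dt}\Big|_{t=0}\mathcal E_u(\Phi\circ F_t^{-1})=-\int(T_\Phi u)(D\Phi\,W)\,d\mu, \tag{7}
$$

where $T_\Phi u(x)$ is the covector at $\Phi(x)$ with components

$$
(T_\Phi u)_l=(\partial_lh_{ij}-2\partial_jh_{il})\,C_\Phi^{ij}-2h_{il}\,\mathcal L\Phi^i+\partial_l\phi. \tag{8}
$$

Let $\mathcal K(\Phi,\Omega)$ be the space of smooth $u$ with $T_\Phi u=0$ on $\Omega$. It always contains $(0,1)$, which expresses conservation of mass.

We use three standard facts about second-order elliptic systems on closed manifolds (Besse, 1987, Appendix):

- A linear system with smooth coefficients has a finite-dimensional kernel, consisting of smooth sections.
- If it is formally self-adjoint, its range from $C^{2,1/2}$ to $C^{1/2}$ is the annihilator of that kernel.
- A $C^{2,1/2}$ solution of a smooth nonlinear system that is elliptic at the solution is smooth.

**Lemma B.4 (Exact correction).** *Let a relatively compact open set $\Omega$ meet every fibre in a spanning set. Then $\mathcal K(\Phi,\Omega)$ is finite-dimensional.*

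*Suppose that it is one-dimensional. Then for every $\varepsilon>0$ there is $\eta>0$ with the following property. If $e$ is smooth, $\|e\|_{C^{1/2}}<\eta$, and the scalar component of $e$ has $\nu$-mean zero, then a smooth change in $\Omega$ of uniform size less than $\varepsilon$ alters $\mathcal P(\Phi)$ by exactly $e$.*

*Proof.* Choose a smooth $\chi\ge0$ with $\{\chi>0\}=\Omega$. For $u$ small in $C^{2,1/2}$, define

$$
W_u=-\chi\,g^{-1}D\Phi^\top T_\Phi u,\qquad F_u(x)=\exp_xW_u(x),\qquad\mathcal Q(u)=\mathcal P(\Phi\circ F_u^{-1})-\mathcal P(\Phi).
$$

The map $F_u$ is a $C^1$ diffeomorphism close to the identity. Its 1-jet along $\Phi^{-1}(y)$ is determined by the 2-jet of $u$ at $y$. By (5), $\mathcal Q$ is therefore a smooth nonlinear second-order *differential* operator on $\mathcal N$, with $\mathcal Q(0)=0$.

By (7), its linearisation $\Lambda$ at zero satisfies

$$
\int\langle u',\Lambda u\rangle\,d\nu=\int\chi\,C_\Phi(T_\Phi u,T_\Phi u')\,d\mu .
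$$

So $\Lambda$ is formally self-adjoint, and its kernel is $\mathcal K(\Phi,\Omega)$. Its principal symbol at $\xi\neq0$ is the quadratic form

$$
(h,\phi)\mapsto\int\chi\,C_\Phi(\sigma,\sigma)\,d\mu_y,\qquad\sigma=(h:C_\Phi+\phi)\,\xi-2hC_\Phi\xi .
$$

Suppose that this vanishes, so $\sigma=0$ on $\Omega\cap\Phi^{-1}(y)$. The vectors $C_\Phi\xi$ span $T_y\mathcal N$, so the range of $h$ lies in $\mathbb R\xi$. By symmetry, $h=c\,\xi\otimes\xi$. The equation $\sigma=0$ now reads $c\,\xi(C_\Phi\xi)=\phi$. Since the vectors $C_\Phi\xi$ lie in no affine hyperplane, $c=\phi=0$. Thus $\Lambda$ is elliptic, and its kernel is finite-dimensional.

If the kernel is spanned by $(0,1)$, then $\Lambda$ is an isomorphism between the subspaces of $C^{2,1/2}$ and $C^{1/2}$ on which the scalar component has mean zero. Conservation of mass puts the range of $\mathcal Q$ in the latter subspace. The inverse function theorem solves $\mathcal Q(u)=e$ for small $e$, with $u\to0$ as $e\to0$. The system remains elliptic at small $u$, so $u$ and $F_u$ are smooth when $e$ is. ∎

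**Lemma B.5 (Removing the obstruction).** *Let a relatively compact open set $\Omega$ meet every fibre in at least $3d+1$ points. After an arbitrarily $C^\infty$-small change in $\Omega$, it meets every fibre in a spanning set and $\dim\mathcal K(\Phi,\Omega)=1$.*

*Proof.* First arrange Lemma B.2(1). By compactness, this property persists under further small changes. It suffices to show that a small change lowers $\dim\mathcal K(\Phi,\Omega)$ whenever this exceeds one.

By (8), an element of $\mathcal K$ with $h=0$ has constant $\phi$. So there are $u=(h,\phi)\in\mathcal K(\Phi,\Omega)$ and $x_0\in\Omega$ with $h(\Phi(x_0))\ne0$.

Let $B_r\subset\Omega$ be the closed ball of radius $r$ about $x_0$. For small $r$, it contains at most one point from each tuple $(z_a(y))_a$, so $\Omega\setminus B_r$ still meets every fibre in a spanning set. By Lemma B.4, the spaces $\mathcal K(\Phi,\Omega\setminus B_r)$ are finite-dimensional. They decrease as $r\downarrow0$, and their intersection is $\mathcal K(\Phi,\Omega)$ by continuity. We can therefore fix $r$ with

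$$
\mathcal K(\Phi,\Omega\setminus B_r)=\mathcal K(\Phi,\Omega).
$$

Choose a tangent vector $w$ at $x_0$ with $h\,D\Phi\,w\neq0$. Make a change in $B_r$ for which $F^{-1}(x)=x+\epsilon|x|^2w$ near $x_0$, in normal coordinates centred there. This leaves $\Phi(x_0)$ and $C_\Phi(x_0)$ fixed, and adds $2\epsilon\dim(\mathcal M)\,D\Phi\,w$ to $\mathcal L\Phi(x_0)$. By (8), $u$ is not in the new kernel. The map is unchanged outside $B_r$, so the new kernel is contained in the old one. Its dimension has therefore dropped. ∎

**Proof of Proposition B.1.** Apply Lemma B.5 to $\pi$ in $\Omega_1$. The resulting map $\Phi$ has law $\rho\nu$, with $\rho$ as close to $1$ in $C^\infty$ as we wish.

*Restoring the law.* We use Moser's method in $\Omega_2$, where $\Phi=\pi$. Fix $\omega\in C_c^\infty(\Omega_2)$ with $\int\omega\,d\mu_y=1$ for all $y$. Solving a Poisson equation on $\mathcal N$ gives a small vector field $Z$ with $\operatorname{div}_\nu Z=1-\rho$. Let $W$ be $\omega$ times the horizontal lift of $Z$. Integration by parts gives

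$$
\Phi_\sharp\big((\operatorname{div}_\mu W)\,\mu\big)=(1-\rho)\,\nu .
$$

The time-one flow $\Psi$ of $-W/(1+t\operatorname{div}_\mu W)$ carries $\mu$ to $(1+\operatorname{div}_\mu W)\mu$. Hence $\Phi_1=\Phi\circ\Psi$ has law exactly $\nu$. It agrees with $\Phi$ on $\Omega_1$ and is $C^\infty$-close to $\pi$, so we may assume that $G_{\Phi_1}\prec G$.

*Approximation and correction.* Fix $\varepsilon>0$, and take $\eta$ from Lemma B.4 for $\Phi_1$ and $\Omega_1$. Lemma B.3, with $R=G-G_{\Phi_1}$, gives a change in $\Omega_2$ of uniform size less than $\varepsilon$ after which

$$
\mathcal P=(G,1)-e,\qquad\|e\|_{C^{1/2}}<\eta .
$$

The error $e$ is smooth, and its scalar component has mean zero by conservation of mass. Lemma B.4 gives a change in $\Omega_1$ that adds exactly $e$. The two changes take place in disjoint sets, so together they give $\mathcal P=(G,1)$. ∎

### B.4 Constructing the two regions

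**Proof of Theorem 3.4(1).** Suppose first that $7d+3\le k<\infty$. Equality of $d+2$ real numbers has codimension $d+1$. By transversality, as in Lemma B.2, there is a smooth function $f$ on $\mathcal M$ that takes each value at most $d+1$ times on each fibre.

List the values of $f$ on $\pi^{-1}(y)$ in increasing order, with multiplicity, and let $m(y)$ be the average of those in positions $4d+1$ and $4d+2$. This is continuous in $y$. Set

$$
\Omega_1=\{f<m\circ\pi\},\qquad\Omega_2=\{f>m\circ\pi\}.
$$

If the value $m(y)$ is attained on the fibre, it occupies both of those positions, and so only occupies positions from $3d+2$ to $5d+1$. In every case, $\Omega_1$ contains at least $3d+1$ points of the fibre, and $\Omega_2$ contains at least $k-5d-1\ge2d+2$.

If $k=\infty$, the same transversality argument applied to a $(d+2)$-system gives an $f$ that is non-constant on every fibre. Let $m(y)$ be its conditional mean. Then both sets meet each fibre in a non-empty open subset, which is infinite.

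In both cases, Proposition B.1 applies. ∎

**Proof of Theorem 3.1.** Cover $\mathcal N$ by the interiors of finitely many embedded closed balls, and take $6d+2$ disjoint abstract copies of each. Join the copies in a chain by thin tubes along immersed arcs in $\mathcal N$. After smoothing corners, this boundary connected sum is a closed $d$-ball immersed in $\mathcal N$. We thus obtain a local diffeomorphism $\iota$ from a neighbourhood of the closed unit ball to $\mathcal N$.

Divide the copies of each ball into two equal groups, and shrink them slightly. This gives two disjoint, relatively compact open subsets of the open unit ball, each meeting every fibre of $\iota$ in at least $3d+1$ points.

Let $\zeta(x)=x/\sqrt{1+|x|^2}$, which maps $\mathbb R^d$ diffeomorphically onto the open unit ball. The pushforwards by $\zeta$ of $\gamma_1$ and of $D\zeta\,D\zeta^\top\gamma_1$ have smooth densities. They vanish to infinite order at the boundary, because they contain the factor $\exp\big(-|z|^2/(2-2|z|^2)\big)$. Extended by zero, they are smooth and compactly supported in the domain of $\iota$.

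Hence $\iota\circ\zeta$ has a smooth observed geometry, which is positive because the map is onto. By Moser (1965), any two smooth positive probability densities on $\mathcal N$ are related by a diffeomorphism. Composing $\iota$ with one, we may assume that the law is $\nu$.

Under $\gamma_s$, the map $\pi_s(x)=\iota(\zeta(x/s))$ has law $\nu$, and $G_{\pi_s}=s^{-2}G_{\pi_1}\prec G$ for large $s$. Proposition B.1 gives $\Phi=\pi_s\circ F$ with observed geometry $(\nu,G)$. Since $F$ is a compactly supported diffeomorphism, $\Phi$ is a Lipschitz, finite-to-one local diffeomorphism. ∎

## C Few smooth sheets are not enough

**Proof of Theorem 3.4(2).** Fix $y_0\in\mathcal N$. A smooth covering with observed geometry $(\nu,G)$ has inverse branches $z_1,\dots,z_k$ near $y_0$, and

$$
\nu=\sum_az_a^*\mu,\qquad G\,\nu=\sum_a(z_a^*g)^{-1}\,z_a^*\mu. \tag{9}
$$

Put $m_r=\binom{r+d}d$. The $(r+1)$-jets at $y_0$ of $k$-tuples of local diffeomorphisms form a manifold of dimension $kd\,m_{r+1}$. They determine the $r$-jets of both sums in (9).

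The map to the $r$-jet of the first sum is a submersion. Indeed, precomposing $z_1$ with the flow of a vector field $Z$ varies that sum by $\operatorname{Lie}_Z(z_1^*\mu)$, whose $r$-jet is arbitrary. The tuples that satisfy the first equation to order $r$ therefore form a manifold of dimension $kd\,m_{r+1}-m_r$.

The $r$-jets of cometrics have dimension $\frac{d(d+1)}2m_r$. Since $m_{r+1}/m_r\to1$ and $kd-1<d(d+1)/2$, this is the larger dimension for large $r$. The jets of $G$ allowed by (9) then lie in a countable union of compact null sets. The map sending $G$ to its $r$-jet at $y_0$ is continuous and open, so the preimage of this union is meagre. ∎

## D The ambiguity gap

**Proof of Theorem 4.1.** Let $\Phi=\pi\circ F$ have observed geometry $(\nu,G)$, with $F$ bi-Lipschitz. By (1), the trace term in $\mathcal D_{\rm LD}$ has mean $d$, so

$$
\mathcal J(\Phi)=\int\log\det G\,d\nu-\int\log\det C_\Phi\,d\mu .
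$$

Write $\mu=p\,\mathrm{vol}_g$, and define

$$
q=\log\det C_\pi-2\log p,\qquad j_F=\frac{p\circ F}{p}\,\operatorname{Jac}F,
$$

where $\operatorname{Jac}F$ is the absolute Riemannian Jacobian. Then $\int j_F\,d\mu=1$. Since $\dim\mathcal M=d$, we have $\det C_\Phi=(\det C_\pi\circ F)(\operatorname{Jac}F)^2$. Therefore

$$
\mathcal J(\Phi)-\mathcal J(\pi)=\int\log\det(G_\pi^{-1}G)\,d\nu-\int(q\circ F-q)\,d\mu-2\int\log j_F\,d\mu .
$$

The second integral tends to zero as $F\to\mathrm{id}$ uniformly, and the third is non-positive by Jensen's inequality. Both vanish when $F$ preserves $\mu$. ∎

**Proof of Theorem 4.2.** Let $\mathcal S$ consist of the maps $\Phi=\pi\circ F$, with $F$ a smooth $\mu$-preserving diffeomorphism, for which $R:=G\circ\Phi-C_\Phi\succ0$. These maps include $\pi$, have law $\nu$, and are uniformly Lipschitz. By Lemma A.1, $R\succeq0$ on the uniform closure of $\mathcal S$, and $\delta(\Phi)=\int\operatorname{tr}R\,d\mu$ is upper semicontinuous there.

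Fix $\Phi\in\mathcal S$ and $x_0\in\mathcal M$. As in App. A, choose $v$ with $vv^\top\prec R(x_0)$ and $|v|^2\ge\operatorname{tr}R(x_0)/(2d)$. Let $n$ be a unit vector in $\ker D_{x_0}\Phi$, put $\xi=g(n,\cdot)$, and let $\tilde v$ be the horizontal lift of $v$. Then $\xi(\tilde v)=0$, so there is a chart of $\mathcal M$ with $dx^1=\xi$ and $\partial_2=\tilde v$ at $x_0$. With $E=\partial_2\otimes dx^1$, set

$$
Q(x,t)=D\Phi\,(I+tE)\,g^{-1}(I+tE)^\top D\Phi^\top-C_\Phi .
$$

Since $D\Phi\,g^{-1}\xi=D\Phi\,n=0$ at $x_0$, we have $Q(x_0,t)=t^2vv^\top$. So (3) holds near $x_0$, with $t_\pm=\pm1$.

Choose $\theta$ and $\chi$ as in App. A, and apply Lemma A.2 in this chart with the measure $\mu$. In local coordinates on $\mathcal N$,

$$
C_{\Phi\circ\psi_\lambda}=C_\Phi+Q\big(x,\chi\theta(\lambda x^1)\big)+O(\lambda^{-1}).
$$

Thus $\Phi\circ\psi_\lambda\in\mathcal S$ for large $\lambda$, and in the limit $\delta$ decreases by at least $\frac1{8d}\int\chi^2\operatorname{tr}R\,d\mu$. Using finitely many cutoffs with disjoint supports, we multiply $\delta$ by at most $1-\frac1{16d}$ with an arbitrarily small uniform change. Baire's theorem now gives maps arbitrarily close to $\pi$ with $\delta=0$, and hence $C_\Phi=G\circ\Phi$ almost everywhere. ∎
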